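# A Short Proof for Generic Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Urvoy, Clerot, Féraud and Naamane (2013), which bounds the exploration time of the SAVAGE algorithm for an arbitrary decision function. One elementary lemma gives both correctness and a single inequality from which the finite- and infinite-horizon bounds follow, with no loss in the constants. The original proof tacitly uses a closure property of the feasible set, shared by all product sets. We state this property and show that the theorem is false if it is omitted.

## 1. Introduction

In pure exploration, a learner samples several noisy parameters until it can take a decision with high confidence. A classical method is to sample them in turn and to drop each one when it has become useless. Even-Dar et al. (2002) analyzed this method for the selection of a best arm.

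### 1.1. Generic exploration

The SAVAGE algorithm of Urvoy et al. (2013) extends elimination to any decision function. Their Theorem 1 charges each parameter about $1/\Delta_i^2$ samples, where $\Delta_i$ is the radius around the true state within which that parameter cannot affect the decision. The algorithm is best known for its use in dueling bandits (see Bengs et al., 2021, for a survey).

The only earlier proof we know is the original one (Urvoy et al., 2013, Appendix A.1). After a union bound, it projects the confidence set by giving the eliminated parameters their true values. For the infinite horizon, it then proposes a threshold and verifies it through the monotonicity of the confidence radius and a chain of estimates on iterated logarithms. The fact that only one decision remains at termination is asserted without proof. Huang et al. (2018, Lemma 2) use a similar projection for another algorithm, restricted to separable rewards.

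### 1.2. Toward a shorter proof

We take two points with different decisions and move them toward the true state, one coordinate at a time, for as long as their decisions differ. Every coordinate that cannot be moved affects the decision, so it is still being sampled.

This observation proves correctness, including the step omitted in the original. It also gives one inequality that holds whenever a parameter is sampled again. Both bounds are read off that inequality, so the guessed threshold, the monotonicity argument and the iterated logarithms all disappear.

Several ingredients are borrowed. The union bound is the usual one for elimination algorithms. Our move is the one-coordinate case of the projection of Urvoy et al., and stopping at a minimal pair follows the minimal sensitive blocks of Nisan (1989). Absorbing a logarithm into a linear term, which we do in exponential form, is standard (Shalev-Shwartz & Ben-David, 2014, Appendix A).

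## 2. Main Problem Statement

The learner knows a feasible set $\mathcal F\subseteq[0,1]^N$ and a decision function $f:\mathcal F\to\mathcal D$. The state $\boldsymbol\mu\in\mathcal F$ is unknown. Sampling parameter $i$ returns an independent copy of a variable $X_i\in[0,1]$ with mean $\mu_i$. We write $B(\boldsymbol\mu,r)=\{\mathbf x:\|\mathbf x-\boldsymbol\mu\|_\infty<r\}$ and fix $0<\delta<1$. As in the original proof, $N\ge2$ and the radii $\Delta_i$ are at most $1$.

**Definition 1.** An algorithm is *$(0,\delta)$-PAC with horizon $T$* if the probability that it stops after fewer than $T$ samples with an output other than $f(\boldsymbol\mu)$ is at most $\delta$. The number of samples it draws is its *exploration time*, called *sample complexity* when $T=\infty$.

**Definition 2.** A *conflict* in $\mathcal H\subseteq\mathcal F$ is a pair $\mathbf x,\mathbf y\in\mathcal H$ with $f(\mathbf x)\ne f(\mathbf y)$. We say that $f$ *depends on $i$ on $\mathcal H$* if the two points of some conflict in $\mathcal H$ differ only in coordinate $i$. Otherwise $f$ is *independent of $i$ on $\mathcal H$*.

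**Definition 3.** To *reset* coordinate $j$ of a point $\mathbf x$ is to replace $x_j$ by $\mu_j$.

The closure property mentioned in the abstract is:

$$\mathcal F\text{ is closed under resets.}\tag{R}$$

It holds for every product set. In particular it holds for the cube, which is the feasible set in every application that Urvoy et al. make of their Theorem 1.

Condition (R) is absent from their statement. However, their proof evaluates $f$ at a point obtained by resets (their equation (16)), and (R) says exactly that such points are feasible. Appendix B shows that, without (R), both the PAC guarantee and the sample bound can fail.

## 3. The SAVAGE Algorithm

The algorithm maintains a confidence set $\mathcal H$ and a set $\mathcal W$ of active parameters. Let $\hat\mu_i(t)$ be the mean of the first $t$ samples of parameter $i$, and let

$$c(t)=\sqrt{\frac1{2t}\log\frac{\eta(t)}\delta},\qquad 
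\eta(t)=\begin{cases}2NT&\text{if }T<\infty,\\ \pi^2Nt^2/3&\text{if }T=\infty.\end{cases}$$

**Algorithm 1** (SAVAGE; Urvoy et al., 2013). Start with $\mathcal H=\mathcal F$, $\mathcal W=\{1,\dots,N\}$ and all counters $t_i=0$. While $\mathcal W\neq\varnothing$ and fewer than $T$ samples have been drawn:

1. Pick $i\in\mathcal W$ with the smallest $t_i$, sample it, and increment $t_i$.
2. Intersect $\mathcal H$ with $\{\mathbf x:|x_i-\hat\mu_i(t_i)|<c(t_i)\}$.
3. Remove from $\mathcal W$ every $j$ such that $f$ is independent of $j$ on $\mathcal H$.

Return any element of $f(\mathcal H)$, or any decision if $\mathcal H$ is empty.

To state the guarantee with explicit constants, put

$$b(\Delta)=\begin{cases}\dfrac2{\Delta^2}\log\dfrac{2NT}\delta&\text{if }T<\infty,\\[3mm] \dfrac4{\Delta^2}\log\dfrac{16\pi^2N}{3\delta\Delta^4}&\text{if }T=\infty.\end{cases}$$

**Theorem 1.** *Assume (R), and suppose that for each $i$ the function $f$ is independent of $i$ on $\mathcal F\cap B(\boldsymbol\mu,\Delta_i)$, where $\Delta_i>0$. With probability at least $1-\delta$, SAVAGE samples each parameter $i$ at most $\lceil b(\Delta_i)\rceil$ times, and returns $f(\boldsymbol\mu)$ if it stops before the horizon.*

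*It is therefore $(0,\delta)$-PAC with horizon $T$, and on the same event its number of samples is at most*

$$\sum_{i=1}^N\mathcal O\!\left(\frac{\log\frac N{\delta\Delta_i}}{\Delta_i^2}\right)\ \text{ if }T=\infty,\qquad \sum_{i=1}^N\mathcal O\!\left(\frac{\log\frac{NT}\delta}{\Delta_i^2}\right)\ \text{ if }T<\infty.$$

Appendix A.1 contains the whole proof. For finite $T$, the threshold $b(\Delta)$ is the original one. For $T=\infty$, it is below the original $16\Delta^{-2}\log\frac{\pi^2N}{3\delta\Delta}$, because $(\pi^2/3)^3>16$.

## 4. Application to K-armed Dueling Bandits

With $K\ge3$ arms, the parameters are the $N=K(K-1)/2$ duels $\{k,l\}$. Their values satisfy $x_{k,l}=1-x_{l,k}$, and $k$ beats $l$ if $x_{k,l}>1/2$.

### 4.1. Copeland bandits

Let $\mathcal F$ be the cube, and let $f$ select the first arm with the most victories. If no duel is tied at $\boldsymbol\mu$, Theorem 1 applies with $\Delta_{k,l}=|\mu_{k,l}-1/2|$. This gives bound (9) of Urvoy et al.

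### 4.2. Condorcet assumption

Now let $\mathcal F_{Cond}$ be the set of matrices in which some arm beats all the others, and let $f$ select that arm. This set violates (R), and Urvoy et al. treat it separately in their Theorem 3. Resets also give a short proof of the exact case ($\varepsilon=0$) of that bound.

**Property 1.** *Number the arms $0,\dots,K-1$ so that $f(\boldsymbol\mu)=0$ and the gaps $\Delta_l=\mu_{0,l}-1/2$ are nondecreasing for $l\ge1$. With probability at least $1-\delta$, Algorithm 1 on $\mathcal F_{Cond}$ draws at most $\sum_{l=1}^{K-1}l\,\lceil b(\Delta_l)\rceil$ samples, and returns arm $0$ if it stops before the horizon.*

We prove this in Appendix A.2.

## 5. Conclusion

The guarantee for SAVAGE rests on one fact: any conflict can be reduced to one that departs from the true state only in active parameters. Hence no conflict remains when no parameter is active, and every active parameter affects the decision close to the true state. For feasible sets without (R), a guarantee needs further information about the problem, as in the Condorcet case.

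## A. Proofs

### A.1. Proof of Theorem 1

The *support* of a conflict $(\mathbf x,\mathbf y)$ is the set of coordinates in which $\mathbf x$ or $\mathbf y$ differs from $\boldsymbol\mu$. It is never empty.

**Lemma 1.** *Let $\mathcal H\subseteq\mathcal F$ be closed under resets. By resetting the same coordinates in both of its points, any conflict in $\mathcal H$ can be turned into one whose support contains only parameters on which $f$ depends on $\mathcal H$.*

*Proof.* As long as some coordinate of the support can be reset in both points without making their decisions equal, reset it. The support shrinks, so the process ends. At the end, resetting any $j$ in the support makes the two decisions equal, and so changes one of them. Thus $f$ depends on $j$ on $\mathcal H$. □

**1 - Correctness.** Draw all samples in advance. Hoeffding's inequality (1963) states that $\mathbb P[|\hat\mu_j(t)-\mu_j|\ge a]\le2e^{-2ta^2}$ for $a>0$. Hence the event

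$$E:\qquad|\hat\mu_j(t)-\mu_j|<c(t)\quad\text{for all }j\text{ and all integers }1\le t\le T$$

fails with probability at most $N\sum_{t=1}^T2\delta/\eta(t)=\delta$. Assume $E$. Every interval imposed on a coordinate $j$ then contains $\mu_j$. So $\mathcal H$ contains $\boldsymbol\mu$ and, by (R), is closed under resets.

Independence persists as $\mathcal H$ shrinks. After each iteration, $\mathcal W$ is therefore exactly the set of parameters on which $f$ depends on $\mathcal H$. If $\mathcal W=\varnothing$, Lemma 1 shows that $\mathcal H$ has no conflict, and the output is $f(\boldsymbol\mu)$.

**2 - Exploration time.** Suppose that $i$ is picked when it already has $t\ge1$ samples. Since $i\in\mathcal W$, some conflict in $\mathcal H$ has points differing only in coordinate $i$. By Lemma 1, we may take its support inside $\mathcal W$.

Every $j\in\mathcal W$ has at least $t$ samples, so its $t$-th interval has already been imposed. Thus

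$$|z_j-\mu_j|\le|z_j-\hat\mu_j(t)|+|\hat\mu_j(t)-\mu_j|<2c(t)\qquad(\mathbf z\in\mathcal H,\ j\in\mathcal W).\tag{1}$$

The conflict therefore lies in $B(\boldsymbol\mu,2c(t))$. By hypothesis it cannot lie in $B(\boldsymbol\mu,\Delta_i)$. So $\Delta_i<2c(t)$, that is,

$$e^{t\Delta_i^2/2}<\eta(t)/\delta.\tag{2}$$

For $T<\infty$, this reads $t<b(\Delta_i)$. For $T=\infty$, put $u=t\Delta_i^2/4$. Since $u^2\le e^u$ for $u\ge0$, (2) gives

$$e^u\le\frac{e^{2u}}{u^2}<\frac{16\pi^2N}{3\delta\Delta_i^4},$$

which again reads $t<b(\Delta_i)$. So $i$ is sampled at most $\lceil b(\Delta_i)\rceil$ times, and summing over $i$ completes the proof. □

### A.2. Proof of Property 1

Assume $E$. Neither the description of $\mathcal W$ above nor inequality (1) uses (R).

**1 - Correctness.** Suppose that an arm $l\ne0$ wins at some $\mathbf x\in\mathcal H$. Reset all duels of arm $0$ except $\{0,l\}$: arm $l$ still wins. Now reset $\{0,l\}$ too: arm $0$ wins. Both new points are feasible and satisfy all imposed intervals, so they lie in $\mathcal H$. Hence $\{0,l\}\in\mathcal W$. In particular, $\mathcal W=\varnothing$ forces $f(\mathcal H)=\{0\}$.

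**2 - Summation.** Suppose that $\{k,l\}$, with $k<l$, is picked when it already has $t\ge1$ samples. Two points of $\mathcal H$ differing only in this duel have different winners. These winners are $k$ and $l$, since any other winner would win at both points. So $l$ wins at some $\mathbf x\in\mathcal H$, and $\{0,l\}\in\mathcal W$ by the first part. Then (1) gives

$$\Delta_l<\mu_{0,l}-x_{0,l}<2c(t),$$

and $t<b(\Delta_l)$ follows as before. For each $l$ there are $l$ such duels. □

## B. Additional content

The following examples satisfy every hypothesis of Theorem 1 except (R). In both, $N=2$, $T=\infty$, $\delta=1/4$, and $f$ is constant near $\boldsymbol\mu$. Square brackets denote an indicator.

### B.1. An example where correctness fails

Let $\mathcal F$ be the diagonal of the square, let $f(\mathbf x)=[x_1>0.55]$, and let the observations be Bernoulli. No two feasible points differ in exactly one coordinate. So $f$ is independent of both parameters on $\mathcal F$, and SAVAGE stops after one sample.

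The laws of this sample under $\boldsymbol\mu=(0.5,0.5)$ and $\boldsymbol\mu=(0.6,0.6)$ are at total variation distance $0.1$. The correct decisions differ, so the two error probabilities sum to at least $0.9$. One of them exceeds $\delta$, however the output is chosen.

### B.2. An example where the sample bound fails

For $0<\gamma<1$, let

$$\mathcal F=\{(0,0),(0,1),(\gamma,1)\},\qquad\boldsymbol\mu=(0,0),\qquad f(\mathbf x)=[x_1>0].$$

All observations equal $0$. Since $\mathcal F\cap B(\boldsymbol\mu,1)=\{\boldsymbol\mu\}$, we may take $\Delta_1=\Delta_2=1$, so the claimed bound does not depend on $\gamma$.

Here $\eta(t)/\delta>e^2$, so $c(t)>1/\sqrt t$. Parameter $2$ is eliminated in the first iteration, and no point is removed in that iteration because $c(1)>1$. The conflict between $(0,1)$ and $(\gamma,1)$ then keeps parameter $1$ active as long as $t_1\le\gamma^{-2}$. SAVAGE therefore draws more than $\gamma^{-2}$ samples, which is unbounded as $\gamma\to0$.
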